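# Quantum Relatives of the Gumbel Trick

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gumbel trick turns one maximization of a randomly perturbed model into an exact sample and an estimate of the log partition function. We determine what remains of it when the model is a Hamiltonian on $n$ qubits and maximization means finding a top eigenvector. A multiplicative relative, built from matrix-valued exponential clocks, remains exact and retains the low-rank Fréchet and Weibull upper bounds. Additive perturbations fail almost completely. With any noise and any constant number of replicas, there are Hamiltonians of constant locality on which their error nearly equals the worst-case error of using no noise. More generally, we find the optimal error of all adaptive schemes that call a ground-state solver. If the calls use $M$ qubits in total and have strength (roughly, inverse precision) $T$, this error is $\frac12\ln^+\!\big(2^n/(MT^2)\big)\pm O(\ln n)$. Both limits follow from one theorem, which says that a perturbed maximum can depend on only a few eigenvectors of a generic degenerate level.

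## 1 Introduction

A system of $n$ qubits is specified by a Hermitian matrix $H$ of size $N=2^n$. Its *partition function* is $Z=\operatorname{tr}e^H$ and its *Gibbs state* is $\rho=e^H/Z$, known in machine learning as the matrix softmax. For diagonal $H$ these are the normalizing constant and the Gibbs distribution of a discrete model.

In the diagonal case, *perturb-and-MAP* methods reduce both estimation and sampling to optimization (Papandreou & Yuille, 2011; Hazan & Jaakkola, 2012). After independent centered Gumbel noise is added to the diagonal, the location of the maximum has law $\rho$ and its value is $\ln Z+O(1)$. Balog et al. (2017) derived this fact from competing exponential clocks and placed it in a family of Exponential, Weibull and Fréchet tricks.

For general $H$, the counterpart of the MAP problem is the top eigenvalue, or *ground-state*, problem. We ask whether some trick still reduces partition functions and Gibbs states to it. The benchmark comes from $\lambda_{\max}(H)\le\ln Z\le\lambda_{\max}(H)+\ln N$: with no noise at all, the estimate $\lambda_{\max}(H)+\frac12\ln N$ has error at most $\frac12\ln N$.

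We make three contributions.

1. Matrix versions of the Exponential trick and of the low-rank upper bounds on $\ln Z$ (Section 2).
2. Our main result, the Core Theorem, and its consequences (Section 3). Additive tricks cannot appreciably beat the benchmark, even on Hamiltonians of constant locality. Arbitrary adaptive schemes need exponential resources to beat it by a constant factor, or to sample.
3. A matching algorithm, which fixes the trade-off between accuracy, number of qubits and precision (Section 4).

**Background and Related work.** Classical approximate counting reduces to optimization by hashing (Stockmeyer, 1983; Ermon et al., 2013) as well as by Gumbel noise. Bravyi et al. (2021) showed that approximating quantum partition functions is equivalent to approximately counting the dimension of a space of quantum witnesses.

Aaronson et al. (2020) and She & Yuen (2023) proved lower bounds for QMA verifiers that must count within a factor of two. Such bounds hold already for diagonal inputs, where the Gumbel trick succeeds, so they do not exclude randomized reductions.

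The closest work is by Anshu et al. (2024). They give a unitary oracle relative to which $\mathsf{QMA}^{\mathsf{QMA}}$ cannot perform quantum approximate counting, so the failure of a black-box quantum analogue of Stockmeyer's theorem is their result. We do not treat nested oracles, but we go further in three directions.

- Our solver returns the eigenvector, as perturb-and-MAP requires. Quantum search does not reduce to decision in a black-box way (Irani et al., 2022).
- We determine the optimal error for every budget.
- For additive tricks, our hard instances are ordinary local Hamiltonians.

In online learning, Hazan et al. (2010) asked whether a perturbed eigenvector computation can replace the matrix softmax; see also Kotłowski & Warmuth (2015). Corollary 10 shows that no additive noise reproduces the softmax, even approximately.

Our proofs borrow three ideas. These are replacing a witness by the maximally mixed state after amplification (Marriott & Watrous, 2005), applying the polynomial method to the result (Aaronson et al., 2020; She & Yuen, 2023), and using concentration of Haar measure to control top eigenvalues (Kretschmer, 2021).

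## 2 Matrix Relatives of the Gumbel Trick

**Notation.** We write $\|\cdot\|$ for the operator norm, $\preceq$ for the positive semidefinite order, and $\ln^+=\max\{\ln,0\}$. Projectors are orthogonal, and a random projector of a given rank is unitarily invariant. The Euler–Mascheroni constant is $c$, and $\operatorname{Exp}(\lambda)$ has rate $\lambda$.

### 2.1 The Additive Trick

The direct generalization fails already for one qubit.

**Proposition 1.** *Let $N\ge2$. No integrable random Hermitian matrix $\Xi$ satisfies $\mathbb E\lambda_{\max}(H+\Xi)=\ln\operatorname{tr}e^H$ for all $H$.*

*Proof.* Take $H=tuu^*$ for a unit vector $u$, and put
$$\Delta_t=\lambda_{\max}(H+\Xi)-t-u^*\Xi u\in[0,2\|\Xi\|].$$
Second-order perturbation theory gives $t\Delta_t\to\|(I-uu^*)\Xi u\|^2$ as $t\to\infty$. Since $\ln Z=t+O(e^{-t})$, the identity forces $\mathbb Eu^*\Xi u=0$ and $\mathbb E\Delta_t=O(e^{-t})$. By Fatou's lemma, $u$ is almost surely an eigenvector of $\Xi$. Applying this to a countable dense set of $u$ shows that $\Xi$ is a scalar of mean zero. The identity then fails at $H=0$. ∎

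### 2.2 Matrix Clocks

The exponential clocks do generalize. Let $W=XX^*$, where $X$ is an $N\times N$ standard complex Gaussian matrix. The density of $W$ on the positive semidefinite cone is proportional to $e^{-\operatorname{tr}W}$ (Goodman, 1963). We call $W$ a *matrix clock*.

**Proposition 2.** *Let $\tau$ be the least eigenvalue of $e^{-H/2}We^{-H/2}$, with unit eigenvector $\psi$. Then $\tau\sim\operatorname{Exp}(Z)$ and $\mathbb E\psi\psi^*=\rho$.*

The law of $\tau$ is known in random matrix theory (Edelman, 1988; Forrester, 2007).

*Proof.* Put $A=e^H$. Translating the density gives $\mathbb P(\tau\ge t)=\mathbb P(W\succeq tA)=e^{-t\operatorname{tr}A}$. Hence
$$-\ln\tau=\max_x\ln\frac{x^*Ax}{x^*Wx}$$
has mean $\ln\operatorname{tr}A+c$. The maximizing direction $x=A^{-1/2}\psi$ is almost surely unique. The maximum is locally Lipschitz in $A$, uniformly in $W$, so we may differentiate the mean in $A$. This gives $\mathbb Exx^*=I/Z$, that is, $\mathbb E\psi\psi^*=A/Z$. ∎

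Thus every full-rank estimator of Balog et al. (2017) has a matrix version with the same distribution.

### 2.3 Low-rank Perturbations

Give each qubit an independent $2\times2$ clock $W_i$, and set
$$U_\otimes=\max_x\ln\frac{x^*e^Hx}{x^*(W_1\otimes\cdots\otimes W_n)x}-nc .$$

**Proposition 3.** *We have $\ln Z\le\mathbb EU_\otimes$, and for $\alpha\in(-1,0)\cup(0,\infty)$,*
$$\ln Z\le n\frac{\ln\Gamma(1+\alpha)}{\alpha}+nc-\frac1\alpha\ln\mathbb Ee^{-\alpha U_\otimes}.$$

*Proof.* We clamp one qubit at a time, starting from $A_0=e^H$. Let $\bar A$ be the partial trace of $A_{i-1}$ onto qubit $i$. Choose $x_i$ to maximize $x_i^*\bar Ax_i$ subject to $x_i^*W_ix_i=1$, and put $A_i=(x_i\otimes I)^*A_{i-1}(x_i\otimes I)$.

By Proposition 2, $\operatorname{tr}A_i=\operatorname{tr}A_{i-1}/E_i$, where $E_i\sim\operatorname{Exp}(1)$ conditionally on the earlier clocks. The vector $x_1\otimes\cdots\otimes x_n$ therefore gives $U_\otimes\ge\ln Z-\sum_i(\ln E_i+c)$ with independent $E_i$. Now use $\mathbb E\ln E_i=-c$ and $\mathbb EE_i^\alpha=\Gamma(1+\alpha)$. ∎

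These tricks require the least eigenvalue of a matrix that can be exponentially ill-conditioned. We next show that some exponential cost is unavoidable.

## 3 Limits of Perturb-and-MAP

From now on Hamiltonians satisfy $\|H\|\le2n$. Full proofs for this section are in Appendices A and B.

### 3.1 Queries

**Definition 4.** A *query* is a map $F(H)=\Xi+V(H)$ into $D\times D$ Hermitian matrices with the following properties.

- The matrix $\Xi$ is Hermitian and otherwise arbitrary.
- The entries of $V(H)$ are polynomials of degree at most $r$ in the entries of $H$.
- $\|V(H)\|\le s$ whenever $\|H\|\le2n$.

Here $r,s\ge1$. The *width* is an integer $m\ge\max\{1,\log_2D\}$, and the *strength* is $T=rs$. The query is *additive* if $r=1$.

The *MAP value* is $U(H)=\lambda_{\max}(F(H))$. A *valid answer* consists of a number within $1$ of $U(H)$ and a unit vector $\psi$ with $\psi^*F(H)\psi\ge U(H)-1$. The vector is given as a full list of coordinates.

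The perturbation $H+\Xi$ has width $n$ and strength $2n$, however large or nonlocal $\Xi$ is. Coupling $k$ replicas of $H$ by arbitrary noise gives width $kn$ and strength $2kn$. Asking for accuracy $\varepsilon$ multiplies the strength by $1/\varepsilon$. Truncating the exponential series shows that the acceptance operator of a circuit evolving under $H$ for polynomial time is, up to negligible error, a query of polynomial strength.

### 3.2 The Core Theorem

**Definition 5.** Let $L\ge1$ and $2\le B\le2^b$. A *projector family* is an affine map from $L$-tuples $(\Pi^1,\dots,\Pi^L)$ of projectors on $\mathbb C^B$ to Hamiltonians, such that
$$\|H\|\le n,\qquad \|H-\tilde H\|\le\frac nL\sum_i\|\Pi^i-\tilde\Pi^i\| .$$
We write $H_{\mathbf j}$ for the Hamiltonian obtained from independent random projectors of ranks $\mathbf j=(j_1,\dots,j_L)$. For a fixed query, $v(\mathbf j)=\mathbb EU(H_{\mathbf j})$.

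The two basic examples are $H=n\Pi$, and $H=b\sum_i\Pi^i$ with the $\Pi^i$ acting on $L=n/b$ disjoint blocks of $b$ qubits.

**Theorem 6 (Core Theorem).** *There is an absolute constant $C$ with the following property. Fix a projector family and a query. Let $0<\eta\le s$, and let the integers $k,d$ satisfy $L\le k+1\le Ld$ and*
$$\frac dB\Big(2^m(4d)^L\Big)^{1/(k+1)}\le\frac{\eta^2}{Cb^2T^2}.\tag{1}$$
*Then*
$$v(d,\dots,d)\le\max_{j_1+\dots+j_L\le k}v(\mathbf j)+\eta .$$

So a core of $k$ directions, shared among all blocks, achieves nearly the MAP value of all $Ld$ directions. For $k\ge m+L\log_2(4d)$, condition (1) only asks that the density $d/B$ be small.

*Proof (sketch).* Keep each vector of a random basis with probability $x$. The mean of a sharp spectral filter of $F$ is then close to a bounded polynomial in $x$. If no small core reached the value $v(d,\dots,d)$, concentration would make the first $k+1$ Taylor coefficients extremely small. The polynomial could then not be large enough at $x=d/B$ to account for even one eigenvalue. ∎

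For diagonal projectors the concentration step is false. A single configuration has a noticeable chance of receiving very large noise, and the Gumbel trick counts configurations by detecting this event.

### 3.3 Local Hamiltonians

An *averaging trick* draws at most $2^n$ additive queries from any joint distribution that does not depend on $H$. It outputs $f(U_1,U_2,\dots)$, where the $U_i$ are the exact MAP values. The function $f$ is nondecreasing in each argument and satisfies $f(U_1+t,U_2+t,\dots)=f(U_1,U_2,\dots)+t$. This covers means, medians, and the Fréchet and Weibull averages for every $\alpha$, each with any constant correction.

**Theorem 7.** *Let $b$ divide $n$ and let $\kappa$ be a positive integer. Consider an averaging trick whose queries have width and strength at most $\kappa n$. There is a Hamiltonian, a sum of terms of norm at most $b$ on disjoint blocks of $b$ qubits, on which its error is at least*
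$$\left(\frac12-O\!\left(\frac{\ln(2\kappa b)}b\right)\right)\ln N$$
*with probability greater than $1/3$.*

For a constant number of replicas, constant locality therefore pushes the error arbitrarily close to the benchmark $\frac12\ln N$. On diagonal Hamiltonians of any locality, one replica gives error $O(1)$.

### 3.4 Adaptive Estimation and Sampling

An *$(M,T)$-scheme* is a randomized algorithm of unlimited computational power that accesses $H$ only through adaptively chosen queries. Their widths sum to at most $M$, and each has strength at most $T$. The scheme *has error $\Delta$* if, for every $H$ and every way of giving valid answers, its output is within $\Delta$ of $\ln Z$ with probability at least $2/3$.

**Theorem 8.** *For large $n$:*

*(a) Every $(M,T)$-scheme has error at least $\frac12\ln\frac N{MT^2}-O(\ln n)$.*

*(b) If $MT^2\le N/n^4$ and the scheme outputs a state, then for some $H$ and some valid answers, its mean output is at trace distance $1-o(1)$ from $\rho$.*

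### 3.5 Replicas

The Core Theorem is sharp enough to show that $k$ replicas resolve multiplicities up to $k$ and no further.

**Corollary 9.** *Fix $k\ge1$ and $\varepsilon\in(0,1)$, and let $H=t\Pi$ with $0\le t\le n$. For queries of width at most $(k+1-\varepsilon)n$ and strength bounded by a fixed polynomial in $n$,*
$$v(d)=v(k)+o(1)\qquad\text{for all }k\le d\le N^{1-\varepsilon},$$
*uniformly in the query, in $t$ and in $d$.*

The case $k=1$ gives a sampling bound that holds even for exact solvers.

**Corollary 10.** *Let $\Xi$ be any random Hermitian $N\times N$ matrix, and let $\psi$ be a top unit eigenvector of $H+\Xi$. For some $H$, the trace distance between $\mathbb E\psi\psi^*$ and $\rho$ is at least $\frac12-o(1)$.*

## 4 Optimal Tricks

Two known devices together attain the bound of Theorem 8(a).

The first uses width. Restrict the average of $j$ replicas of $H$ to the antisymmetric subspace, as in Jain et al. (2012). The MAP value is then the mean of the $j$ largest eigenvalues of $H$. This resolves multiplicities up to about $M$, and shows that the threshold $k$ in Corollary 9 is exact.

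The second uses strength. Chebyshev amplification, as in quantum counting (Brassard et al., 1998), resolves multiplicities above about $N/T^2$.

**Theorem 11.** *For large $n$ and all $M,T\ge n^4$, the least error of an $(M,T)$-scheme is*
$$\frac12\ln^+\frac N{MT^2}\pm O(\ln n).$$

The scheme is given in Appendix C. In particular, error $O(\ln n)$ requires $\max\{M,T\}\ge N^{1/3}/\operatorname{poly}(n)$, and $M=T=N^{1/3}$ suffices. Any implementation of the matrix clock with polynomial total width needs strength at least $\sqrt N/\operatorname{poly}(n)$.

## 5 Discussion

For classical models, the additive and multiplicative forms of the Gumbel trick are the same computation. For matrices they separate. The multiplicative form stays exact at exponential cost, while a ground-state solver with modest resources cannot see generic degeneracies between about $M$ and $N/T^2$.

Our lower bounds are unconditional, but they concern methods that treat the model as a black box, as perturb-and-MAP does. They do not separate unrelativized complexity classes. Indeed, the Hamiltonians of Theorem 7 are easy for an algorithm that reads their terms. Whether reading the terms can help in general to reduce quantum partition functions to ground states remains open.

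## References

- Aaronson, S., Kothari, R., Kretschmer, W., and Thaler, J. Quantum lower bounds for approximate counting via Laurent polynomials. *CCC*, 2020.
- Anshu, A., Haferkamp, J., Hwang, Y., and Nguyen, Q. T. On the complexity of unique quantum witnesses and quantum approximate counting. arXiv:2410.23811, 2024 (revised version).
- Balog, M., Tripuraneni, N., Ghahramani, Z., and Weller, A. Lost relatives of the Gumbel trick. *ICML*, 2017.
- Borwein, P. and Erdélyi, T. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- Brassard, G., Høyer, P., and Tapp, A. Quantum counting. *ICALP*, 1998.
- Bravyi, S., Chowdhury, A., Gosset, D., and Wocjan, P. On the complexity of quantum partition functions. arXiv:2110.15466, 2021.
- Edelman, A. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.
- Ermon, S., Gomes, C., Sabharwal, A., and Selman, B. Taming the curse of dimensionality: discrete integration by hashing and optimization. *ICML*, 2013.
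- Forrester, P. J. Eigenvalue distributions for some correlated complex sample covariance matrices. *J. Phys. A*, 2007.
- Goodman, N. R. Statistical analysis based on a certain multivariate complex Gaussian distribution. *Ann. Math. Statist.*, 1963.
- Hazan, E., Kale, S., and Warmuth, M. On-line variance minimization in $O(n^2)$ per trial? *COLT*, 2010.
- Hazan, T. and Jaakkola, T. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.
- Irani, S., Natarajan, A., Nirkhe, C., Rao, S., and Yuen, H. Quantum search-to-decision reductions and the state synthesis problem. *CCC*, 2022.
- Jain, R., Kerenidis, I., Kuperberg, G., Santha, M., Sattath, O., and Zhang, S. On the power of a unique quantum witness. *Theory of Computing*, 2012.
- Kotłowski, W. and Warmuth, M. PCA with Gaussian perturbations. arXiv preprint, 2015.
- Kretschmer, W. Quantum pseudorandomness and classical complexity. *TQC*, 2021.
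- Marriott, C. and Watrous, J. Quantum Arthur–Merlin games. *Computational Complexity*, 2005.
- Meckes, E. and Meckes, M. Spectral measures of powers of random matrices. *Electron. Commun. Probab.*, 2013.
- Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
- Papandreou, G. and Yuille, A. Perturb-and-MAP random fields. *ICCV*, 2011.
- She, A. and Yuen, H. Unitary property testing lower bounds by polynomials. *ITCS*, 2023.
- Stockmeyer, L. The complexity of approximate counting. *STOC*, 1983.

# APPENDIX: Quantum Relatives of the Gumbel Trick

We use three classical inequalities for a real polynomial $p$ of degree at most $K$ (Borwein & Erdélyi, 1995).

- *Bernstein.* If $|p|\le1$ on $[-a,a]$, then $|p'(0)|\le K/a$.
- *Markov.* If $|p|\le1$ on $[0,a]$, then $|p'|\le2K^2/a$ there.
- *Bernstein–Walsh.* If $|p|\le1$ on $[0,1]$, then $|p(z)|\le e^{Kw}$ for complex $z$, where $w\ge0$ and $\cosh w=|z|+|z-1|$. Since $1+w^2/2\le\cosh w\le1+2|z|$, this gives $|p(z)|\le e^{2K\sqrt{|z|}}$.

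We also use concentration of measure (Meckes & Meckes, 2013). Let $f$ be a function of independent Haar unitaries of size $B$ that is $\Lambda$-Lipschitz for the $\ell_2$-sum of Hilbert–Schmidt distances. Then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-4c_0Bt^2/\Lambda^2}$, where $c_0>0$ is absolute. The constant $C$ is taken sufficiently large throughout.

## A The Core Theorem

**Lemma 12 (Concentration).** *Replacing one projector changes $F$ by at most $T/L$ in norm. For every $\mathbf j$,*
$$\mathbb P\big(|U(H_{\mathbf j})-v(\mathbf j)|>t\big)\le2\exp(-c_0BLt^2/T^2).$$

*Proof.* Let $\|H\|\le n$, let $H'$ be Hermitian with $\|H'\|=1$, and let $\psi$ be a unit vector. The polynomial $t\mapsto\psi^*V(H+tH')\psi$ has degree at most $r$ and is bounded by $s$ on $[-n,n]$. By Bernstein's inequality, $V$ is $(T/n)$-Lipschitz on the ball $\|H\|\le n$. Hence
$$\|F(H)-F(\tilde H)\|\le\frac TL\sum_i\|\Pi^i-\tilde\Pi^i\|.$$
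Two projectors are at distance at most $1$, which gives the first claim.

Write $\Pi^i=Q_iP_iQ_i^*$ with $P_i$ fixed and $Q_i$ Haar. By the Cauchy–Schwarz inequality, $U$ is $(2T/\sqrt L)$-Lipschitz in $(Q_1,\dots,Q_L)$. This gives the second claim. ∎

**Lemma 13 (Filter).** *Let $\mu\in\mathbb R$ and $0<\eta\le s$. Let $\ell\ge1$ be an integer and put $\delta=4^{-\ell}$. There is a function $g(H)\in[0,1]$ such that:*

1. *$g(H)\le\delta$ if $U(H)\le\mu-\eta/2$;*
2. *$g(H)\ge\frac23 2^{-m}$ if $|U(H)-\mu|\le\eta/(4\sqrt\ell)$;*
3. *some real polynomial $\tilde g$ of degree at most $45\ell T/\eta$ satisfies $|g-\tilde g|\le\delta$ on $\|H\|\le2n$.*

*Proof.* Write $\operatorname{sinc}y=(\sin y)/y$, and set
$$\chi(y)=\operatorname{sinc}^{2\ell}\!\big(4(y-\mu)/\eta\big),\qquad g(H)=D^{-1}\operatorname{tr}\chi(F(H)).$$
Claim 1 follows from $|\operatorname{sinc}y|\le1/|y|$. Claim 2 follows from $\operatorname{sinc}y\ge1-y^2/6$, applied to the top eigenvalue.

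For claim 3, write $\chi(y)=\mathbb Ee^{i\theta(y-\mu)}$. Here $\theta$ is a sum of $2\ell$ independent uniform variables on $[-4/\eta,4/\eta]$, so $|\theta|\le8\ell/\eta$. The Dyson series is
$$e^{i\theta(\Xi+V)}=\sum_{q\ge0}(i\theta)^q\int e^{i\theta t_0\Xi}Ve^{i\theta t_1\Xi}\cdots Ve^{i\theta t_q\Xi}\,dt_1\cdots dt_q,$$
with the integral over nonnegative $t_0,\dots,t_q$ summing to one. Term $q$ has degree at most $qr$ in $H$. Its norm is at most $(|\theta|s)^q/q!$, whatever the norm of $\Xi$.

Put $q_0=\lceil16e\ell s/\eta\rceil\le45\ell s/\eta$. For $q>q_0$, term $q$ has norm at most $2^{-q}$, so truncation at $q_0$ costs at most $2^{-q_0}\le\delta$. Multiply the truncated series by $e^{-i\theta\mu}$, average over $\theta$, and take the real part of the normalized trace. ∎

**Proof of Theorem 6.** Put
$$\mathbf d=(d,\dots,d),\quad\mu=v(\mathbf d),\quad A=2^m(4d)^L,\quad x=d/B,\quad\ell=4b(k+1).$$
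Since $\eta\le T$, condition (1) gives $2d\le B\le2^b$ and $A\le2^{b(k+1)}$. Suppose for a contradiction that $v(\mathbf j)<\mu-\eta$ whenever $\sum_ij_i\le k$. Take $g$ and $\tilde g$ from Lemma 13. Then $\delta=2^{-8b(k+1)}$, and $\tilde g$ has degree $K\le180\,b(k+1)T/\eta$.

*Step 1: the mean of the filter.* By (1) and $k+1\le Ld$, we have $BL\eta^2/T^2\ge C\ell/4$. Lemma 12 therefore gives
$$\mathbb P\big(U(H_{\mathbf j})>\mu-\eta/2\big)\le\delta\quad\text{if }\textstyle\sum_ij_i\le k,$$
$$\mathbb P\big(|U(H_{\mathbf d})-\mu|\le\eta/(4\sqrt\ell)\big)\ge\tfrac34 .$$
So $\mathbb Eg(H_{\mathbf j})\le2\delta$ for these $\mathbf j$, and $\mathbb Eg(H_{\mathbf d})\ge2^{-m-1}$.

*Step 2: a univariate polynomial.* For $y\in\{0,1\}^{L\times B}$, let $G(y)$ be the mean of $\tilde g(H)$ when $\Pi^i=Q_i\operatorname{diag}(y_i)Q_i^*$ with independent Haar $Q_i$. It has a multilinear expansion $G(y)=\sum_Sa_S\prod_{u\in S}y_u$ of degree at most $K$. Set
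$$P(z)=\sum_Sa_Sz^{|S|}.$$
For $z\in[0,1]$, $P(z)$ is the mean of $G$ under independent Bernoulli$(z)$ entries, so $|P(z)|\le2$.

The $\operatorname{Binomial}(B,x)$ distribution has mode $d$ and gives mass at least $\frac12$ to $\{0,\dots,2d-1\}$. Hence it gives mass at least $1/(4d)$ to $d$. Since $g\ge0$,
$$P(x)\ge\frac1{2A}-\delta.\tag{2}$$

*Step 3: terms of degree at most $k$.* By Step 1, $|G(y)|\le3\delta$ if $y$ has at most $k$ ones. Möbius inversion gives $|a_S|\le3\delta\,2^{|S|}$ for $|S|\le k$. These terms contribute to $P(x)$ at most
$$3\delta\sum_{j\le k}\frac{(2Ld)^j}{j!}\le3\delta(2d)^ke^L\le3\delta\,2^{3b(k+1)}\le\frac1{4A}-\delta,$$
where we used $L\le k+1$.

*Step 4: terms of degree above $k$.* Let $R=64xA^{1/(k+1)}$. By (1),
$$2K\sqrt R\le2880(k+1)/\sqrt C\le(k+1)\ln2 .$$
The Bernstein–Walsh inequality gives $|P|\le2^{k+2}$ on the circle $|z|=R$. By Cauchy's estimates, the remaining terms contribute at most
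$$2^{k+2}\sum_{j>k}(x/R)^j\le\frac{4\cdot32^{-(k+1)}}A\le\frac1{8A}.$$

Steps 3 and 4 give $P(x)\le\frac3{8A}-\delta$, contradicting (2). ∎

## B Consequences of the Core Theorem

### B.1 Enlarging a Projector

**Lemma 14.** *Fix the projectors and a unit vector $\psi$. Suppose $\Pi^i$ has rank $j<B$, and add to it a random projector of rank $a$ on its kernel. The mean of $\psi^*F\psi$ changes by at most*
$$8r^2\min\{s,T/L\}\,\frac a{B-j}.$$
*Consequently, raising $j_i$ from $j$ to $j+a$ lowers $v$ by at most this amount.*

*Proof.* We use the symmetrization argument of Nisan & Szegedy (1994). Put $B'=B-j$, and write the added projector as $Q\operatorname{diag}(y)Q^*$ with $y\in\{0,1\}^{B'}$. The mean change is a symmetric polynomial in $y$ of degree at most $r$. It is therefore a polynomial $p(a)$ of degree at most $r$, with $p(0)=0$.

On the integers of $[0,B']$ we have $|p|\le\omega:=2\min\{s,T/L\}$. If $2r^2>B'$, this already proves the bound. Otherwise let $S=\max_{[0,B']}|p|$. Markov's inequality gives $S\le\omega+r^2S/B'$. Hence $S\le2\omega$ and $|p'|\le4r^2\omega/B'$, as required.

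For the last claim, take $\psi$ to be a top eigenvector before the enlargement. ∎

**Lemma 15 (Common answers).** *Assume the hypotheses of Theorem 6 with $L=1$ and $\eta\le1/10$. Then $|v(d)-v(k)|\le2\eta$. If $H_k$ and $H_d$ come from a uniformly random nested pair of projectors, an exact answer for $H_k$ is a valid answer for $H_d$, except with probability $6\exp(-c_0B\eta^2/(2T^2))$.*

*Proof.* For ranks up to $d$, the bound of Lemma 14 is at most $16T^2d/B\le\eta$. So $v(j)\le v(k)+\eta$ for $j\le k$, and $v(d)\ge v(k)-\eta$. Theorem 6 now gives the first claim.

Let $\psi$ be a top eigenvector of $F(H_k)$, chosen as a function of $H_k$. Condition on the smaller projector. Then $\psi^*F\psi$ is a $1\times1$ query on a projector family of dimension $B-k\ge B/2$. Apply Lemma 12 to this query and to both MAP values, and use Lemma 14 for the conditional mean. Outside an event of the stated probability,
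$$|U(H_d)-U(H_k)|\le4\eta,\qquad\psi^*F(H_d)\psi\ge U(H_k)-2\eta\ge U(H_d)-6\eta .\qquad∎$$

### B.2 Local Hamiltonians

**Proof of Theorem 7.** Use the family $H=b\sum_i\Pi^i$ with $L=n/b$ and $B=2^b$. We may take $m=s=T=\kappa n$. Put
$$d_0=2\kappa^2b^2,\qquad d_1=\Big\lfloor\frac B{2C\kappa^2b^4}\Big\rfloor .$$
If $d_1<2d_0$, then $b=O(\ln(2\kappa b))$ and the claim is vacuous. Otherwise let $H^0$ and $H^1$ be random members of the family with all ranks equal to $d_0$ and $d_1$, respectively.

Fix a query. Theorem 6 applies with $d=d_1$, $\eta=L$ and $k+1=2\kappa n$, because $2^m(4d_1)^L\le2^{k+1}$. Hence $\mathbb EU(H^1)\le v(\mathbf j)+L$ for some $\mathbf j$ of total rank below $2\kappa n$.

At most $2\kappa n/d_0=L/(\kappa b)$ blocks have $j_i>d_0$. By Lemma 12, setting their projectors to zero changes $v$ by at most $L$. By Lemma 14, raising all ranks to $d_0$ then lowers $v$ by at most $16Td_0/B\le L$. Therefore
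$$\mathbb EU(H^1)\le\mathbb EU(H^0)+3L .$$

By Lemma 12, each MAP value is within $L$ of its mean except with probability $2\exp(-c_0BL/(\kappa b)^2)\le2e^{-4n}$. Take a union bound over the at most $2^n$ queries. With probability greater than $2/3$, every query has $U(H^1)\le U(H^0)+5L$. The output on $H^1$ then exceeds the output on $H^0$ by at most $5L$. However,
$$\ln Z(H^1)-\ln Z(H^0)=L\ln\frac{d_1e^b+B-d_1}{d_0e^b+B-d_0}\ge L\ln\frac{d_1}{2d_0}\ge\ln N-O(L\ln(2\kappa b)).$$
So on one of the two ensembles, the error is at least $\frac12\ln N-O(L\ln(2\kappa b))$ with probability greater than $1/3$. The same then holds for some member of that ensemble. ∎

### B.3 Adaptive Schemes

**Proof of Theorem 8.** Put $d_0=2nM$ and $d_1=\lfloor N/(400Cn^2T^2)\rfloor$. We may assume $d_1\ge2d_0$, since otherwise (a) is vacuous and the hypothesis of (b) fails. Let $\Pi_j$ project onto the first $j$ columns of a Haar unitary. Set $H^0=n\Pi_{d_0}$ and $H^1=n\Pi_{d_1}$.

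Consider the following *ideal run*. If the queries so far have widths $m_1,\dots,m_i$, put $k_i=\sum_{a\le i}(m_a+n)$, and answer query $i$ exactly for the Hamiltonian $n\Pi_{k_i}$. Since $k_i<d_0$, the run depends only on the scheme's coins and the first $d_0$ columns.

Query $i$ is determined by the coins and the $k_{i-1}$ columns used so far. Given these, the remaining columns form a Haar basis of a space of dimension $B=N-k_{i-1}\ge N/2$. On that space, $\Pi\mapsto n(\Pi_{k_{i-1}}+\Pi)$ is a projector family.

Apply Lemma 15 to this family with $b=n$, $\eta=1/10$, $k=m_i+n$, and $d$ equal to either $d_0-k_{i-1}$ or $d_1-k_{i-1}$. Condition (1) holds because its left side is at most $4d_1/N$. By a union bound, all ideal answers are valid for both $H^0$ and $H^1$, except with probability
$$12M\exp\big(-c_0N/(400T^2)\big)=o(1).$$

For each of $H^0$ and $H^1$, let the solver give the ideal answer when it is valid and an exact answer otherwise. Both runs then coincide with the ideal run with probability $1-o(1)$.

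(a) With probability at least $1/3-o(1)$, the ideal output is within $\Delta$ of both log partition functions. Hence
$$2\Delta\ge\ln\frac{d_1e^n}{d_0e^n+N}\ge\ln\frac{d_1}{2d_0}\ge\ln\frac N{MT^2}-O(\ln n).$$

(b) Here $d_1/d_0\to\infty$, so the Gibbs state of $H^1$ gives weight $1-o(1)$ to the projector $\Pi_{d_1}-\Pi_{d_0}$. Given the first $d_0$ columns, this projector is uniformly random in their orthogonal complement and independent of the ideal output. The ideal output therefore gives it expected weight at most $d_1/(N-d_0)=o(1)$. The claim follows for some value of the unitary. ∎

### B.4 Replicas

**Proof of Corollary 9.** Take $\eta=1/n$ and $k'=(k+2)n$. For $k<d\le k'$, the left side of (1) is at most $\operatorname{poly}(n)N^{-\varepsilon/(k+1)}$. Lemma 15 gives $|v(d)-v(k)|\le2/n$. For $k'<d\le N^{1-\varepsilon}$, use $k'$ in place of $k$. The left side of (1) is then at most $2N^{-\varepsilon}$, so $|v(d)-v(k')|\le2/n$. ∎

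**Proof of Corollary 10.** Let $H=t\Pi$. The number $\psi^*\Pi\psi$ is a subgradient of the convex function $t\mapsto\lambda_{\max}(t\Pi+\Xi)$, and $\operatorname{tr}\Pi\rho$ is the derivative of $\ln Z$. With $t_1=\ln N$,
$$\int_0^{t_1}\operatorname{tr}\Pi(\mathbb E\psi\psi^*-\rho)\,dt=\mathbb E\big[\lambda_{\max}(t_1\Pi+\Xi)-\lambda_{\max}(\Xi)\big]-\ln\frac{Z(t_1\Pi)}N .$$
Average over random $\Pi$ of rank $1$, and then of rank $\lfloor N^{1-\varepsilon}\rfloor$. By Corollary 9, the first term on the right differs between the two cases by $o(1)$. The second differs by $(1-\varepsilon)\ln N-O(1)$. So for some $\Pi$ and $t$, the integrand has absolute value at least $(1-\varepsilon)/2-o(1)$. This is a lower bound on the trace distance, and $\varepsilon$ is arbitrary. ∎

## C The Optimal Scheme

**Proof of Theorem 11.** The lower bound is Theorem 8(a). For the upper bound, let $h_1\ge\dots\ge h_N$ be the eigenvalues of $H$. For integers $E\in[-2n,2n]$, let $\nu(E)=\#\{i:h_i\ge E\}$. Then
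$$\ln Z\le\max_E\{E+\ln\nu(E)\}+O(\ln n).\tag{3}$$
The scheme records several estimates, each at most $\ln Z+O(1)$.

*Small multiplicities.* Let $k$ be the largest power of two not exceeding $\min\{N,M/(4n)\}$. For $j=1,2,4,\dots,k$, query the average of $j$ replicas of $H$, restricted to the antisymmetric subspace. These queries have strength $2n$ and total width at most $M/2$. The MAP value is $\bar h_j=(h_1+\dots+h_j)/j$. Record the answer plus $\ln j$. By Jensen's inequality, $\bar h_j+\ln j\le\ln Z$.

*Large multiplicities.* Put $R=128n^3$ and
$$f_E(h)=\mathbb P\Big(\operatorname{Binomial}\big(R,\tfrac{h+2n}{4n}\big)\ge R\,\tfrac{E+2n-1/2}{4n}\Big).$$
This is a polynomial of degree at most $R$ that maps $[-2n,2n]$ into $[0,1]$. By Hoeffding's inequality, $f_E(h)\ge\frac12$ for $h\ge E$, and $f_E(h)\le e^{-4n}$ for $h\le E-1$. In particular $e^Ef_E(h)\le e^{h+1}$ on $[-2n,2n]$. Thus $x_E=N^{-1}\operatorname{tr}f_E(H)$ satisfies
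$$\tfrac12\nu(E)\le Nx_E\le e^{1-E}Z.\tag{4}$$

Write $x_E=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$. Let $q$ be the largest power of two not exceeding $\min\{N,T/(20R)\}$. For $j=1,2,4,\dots,q$, make the $1\times1$ query $20\sin^2(j\vartheta)$, and stop at the first answer above $5$. This query is a polynomial of degree $j$ in $x_E$, so its strength is at most $T$. Over all $E$, these queries have total width $O(n^2)\le M/2$.

We claim that $j\vartheta\le\pi/2$ at every step reached. This holds for $j=1$. If it holds at $j$ and the search does not stop there, then $\sin^2(j\vartheta)\le0.3$, so $j\vartheta\le\pi/4$ and it holds at $2j$. There are two outcomes.

- The search stops at $j$. Then $\sin^2(j\vartheta)\ge0.2$, so $x_E=\Theta(j^{-2})$. Record $E+\ln(N/j^2)$. By (4), this lies between $E+\ln\nu(E)-O(1)$ and $\ln Z+O(1)$.
- The search never stops. Then $q\vartheta\le\pi/4$, so $\nu(E)\le2N/q^2$.

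*Output.* Let $Y$ be the largest recorded number, and let $E$ attain the maximum in (3). If the search for $E$ stopped, then $\ln Z\le Y+O(\ln n)$. Otherwise, let $j$ be the largest power of two not exceeding $\min\{\nu(E),k\}$. Then $\bar h_j\ge E$, so
$$E+\ln\nu(E)\le Y+\ln^+\frac N{kq^2}+O(1).$$
In both cases,
$$Y-O(1)\le\ln Z\le Y+\ln^+\frac N{kq^2}+O(\ln n).$$
The scheme outputs $Y+\frac12\ln^+\frac N{kq^2}$. Since $\ln^+\frac N{kq^2}\le\ln^+\frac N{MT^2}+O(\ln n)$, its error is as claimed. ∎
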